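# A horizon-independent box approximation to joint chance constraints for linear Gaussian-Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Kolmanovsky, and Girard approximate a Gaussian joint chance constraint by splitting the noise into independent components and confining each to an interval. We study how conservative this approximation must be. With their components, the covariance eigenvectors, it can overstate the noise by a factor of order $\sqrt T$ over a horizon $T$. Boole's inequality can overstate it by a factor of order $\sqrt{\log T}$. We prove that every linear Gaussian-Markov model with $d$ states has components for which the factor is $O(\sqrt{d\min\{d,\log T\}}\log d)$. It is thus bounded independently of the horizon, the constraints, the confidence level, and the system matrices. Up to logarithms of $d$, this bound is optimal for all horizons up to $e^{\sqrt d}$. For time-invariant models with a bounded number of noise channels, the optimal factor is $\sqrt d$, up to such logarithms, however long the horizon.

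## I. Introduction

Consider the joint chance-constrained program

$$\min_v\ J(v)\quad\text{subject to}\quad \mathbb P\big(\xi\le b(v)\big)\ge\beta, \tag{1}$$

where $\xi\sim\mathcal N(0,\Sigma)$ takes values in $\mathbb R^m$ and $b(v)$ is the vector of constraint margins left by the decision $v$. In control, $\xi$ is generated by a linear Gaussian-Markov model,

$$x_{t+1}=A_tx_t+B_tw_t\quad(0\le t<T),\qquad \xi_i=c_i^\top x_{t_i}. \tag{2}$$

Here $x_t\in\mathbb R^d$ is the deviation of the state from its mean, $x_0$ is centered Gaussian, and the $w_t$ are standard Gaussian, all independent. Any number of constraints may act at each time. Feedthrough terms can be appended to the state.

Problem (1) is usually treated by sampling [2] or by an analytical safe approximation, most often based on Boole's inequality [3]–[5]. Li, Kolmanovsky, and Girard [1] proposed to use independence instead. Take a factorization $\Sigma=\Theta\Theta^\top$, so that $\xi$ has the law of $\Theta\psi$ with $\psi$ standard Gaussian. Then $\mathbb P(\xi\le b)\ge\beta$ whenever there are radii $r_j\in[0,\infty]$ with

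$$\prod_j\operatorname{erf}(r_j/\sqrt2)\ge\beta,\qquad \sum_j|\Theta_{ij}|\,r_j\le b_i\quad(i=1,\dots,m). \tag{3}$$

We call (3) the *box approximation*. It is the program of [1] with symmetric intervals. Since $\log\operatorname{erf}$ is concave, it is convex in $(b,r)$. In [1], $\Theta$ comes from an eigendecomposition, and conservatism is assessed on two examples.

We define the *conservatism* $\kappa_\beta(\Theta)$ as the least $\kappa$ such that (3) is feasible with margins $\kappa b$ for every $b$ satisfying $\mathbb P(\xi\le b)\ge\beta$. The cost obtained from (3) then lies between the optimal cost of (1) and that of (1) with the noise multiplied by $\kappa_\beta(\Theta)$. The question is whether a box fixed in advance can stay close to the exact constraint as the horizon grows. We show that it can for every model (2), and we bound the necessary dependence on $d$ from both sides.

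Several tools are borrowed. Expanding a Markov process by successive conditioning goes back to Lévy, with state-space versions in [6], [7]. Our contribution there is the choice of conditioning times and its analysis. Radii are assigned through Talagrand's majorizing measure theorem [8]. That theorem and the algorithms in [9], [10] estimate Gaussian maxima, but do not supply independent components. Indeed, general Gaussian processes need not have unconditionally convergent expansions [11]. The Gaussian mass of a given zonotope, such as the image of a box, is studied in [12]. We know of no earlier horizon-independent guarantee for (3).

Throughout, $\beta\in[0.6,1)$, $\alpha=1-\beta$, $D=d+2$, and $\Lambda=\log D$. We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function, and we set $0\cdot\infty=0$. The letters $C,c$ denote positive absolute constants that may change from line to line. We ignore the trivial case $\Sigma=0$.

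## II. Preliminaries

This section collects the lemmas needed later. Since $1-\operatorname{erf}(r/\sqrt2)\le e^{-r^2/2}$, the product constraint in (3) holds whenever

$$\textstyle\sum_je^{-r_j^2/2}\le\alpha. \tag{4}$$

**Lemma 1 (Majorizing measure theorem):** Every finite $S\subset\mathbb R^n$ has subsets $S_k$, $k\ge0$, with at most $2^{2^k}$ elements, such that for all $a\in S$,
$$\sum_k2^{k/2}\operatorname{dist}(a,S_k)\le C\,\mathbb E\max_{a'\in S}\langle a',\psi\rangle .$$

**Proof:** See Theorem 2.4.1 of [8], and take one point from each cell of the partitions there. ∎

**Lemma 2:** Suppose $\mathbb P(\Theta\psi\le b)\ge\beta$. Let $S$ consist of the nonzero scaled rows $\Theta_i/b_i$, and let $k_0\ge0$ be the least integer with $2^{k_0}\ge\log(1/\alpha)$. There are maps $\pi_k:S\to S$, taking at most $2^{2^k}$ values and equal to the identity for large $k$, such that

$$2^{k_0/2}|a|+\sum_{k\ge k_0}2^{k/2}|a-\pi_ka|\le C\qquad(a\in S). \tag{5}$$

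**Proof:** Each constraint alone gives $b_i\ge\Phi^{-1}(\beta)|\Theta_i|\ge c\,2^{k_0/2}|\Theta_i|$. This bounds the first term and shows that zero rows can be ignored. The variable $\max_{a\in S}\langle a,\psi\rangle$ has a median at most $1$ and is $C$-Lipschitz in $\psi$. By Gaussian concentration, its mean is at most $C$. Let $\pi_k$ be a nearest-point map onto the set $S_k$ of Lemma 1, with $S_k=S$ for large $k$. ∎

**Lemma 3:** Let $1/2\le p<1$. If $\sum_j|u_j|^p\le K$ for every unit vector $u$ in the span of any two rows of $\Theta$, then $\kappa_\beta(\Theta)\le CK/\sqrt{1-p}$.

**Proof:** In the setting of Lemma 2, write $a=\sum_{k\ge k_0}u^k$, with links $u^{k_0}=\pi_{k_0}a$ and $u^k=\pi_ka-\pi_{k-1}a$. As $a$ varies, at most $2^{2^{k+1}}$ links of order $k$ occur. Let $r_j^2$ be the minimum of $10\cdot2^k+4\log(|u|/|u_j|)$ over all $k$ and all links $u$ of order $k$ with $u_j\neq0$. Then
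$$\sum_je^{-r_j^2/2}\le\sum_{k\ge k_0}2^{2^{k+1}}e^{-5\cdot2^k}\le\alpha .$$
For $0<x\le1$ we have $x\le x^p$ and $x\sqrt{\log(1/x)}\le x^p/\sqrt{1-p}$. Hence $\sum_j|a_j|r_j\le CK(1-p)^{-1/2}\sum_k2^{k/2}|u^k|$. The last sum is at most $C$ by (5). ∎

**Lemma 4:** Let $R$ be a polynomial of degree less than $d$ divided by a polynomial of degree at most $d$ with no root on the unit circle. List as $a_1,\dots,a_d$ the denominator's roots $\lambda$ inside the circle, the reflections $1/\bar\lambda$ of those outside, and zeros as needed. Put
$$\Omega(\omega)=\sum_k\frac{1-|a_k|^2}{|e^{i\omega}-a_k|^2},$$
which has mean $d$. If $|z-e^{i\omega}|\le\min\{1/\Omega(\omega),\tfrac12\min_k|e^{i\omega}-a_k|\}$, then $|R(z)|\le C\|R\|_2\sqrt{\Omega(\omega)}$. Here $\|\cdot\|_2$ is the normalized $L^2$ norm on the circle.

**Proof:** Let $b_k(z)=(z-a_k)/(1-\bar a_kz)$. Multiply $R$ by the factors $b_k$ belonging to the inside roots. This preserves the norm, and the product lies in the span of the orthonormal Takenaka–Malmquist functions $\sqrt{1-|a_k|^2}\,(1-\bar a_kz)^{-1}\prod_{j<k}b_j(z)$; see [13].

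For the stated $z$, both $|z-a_k|$ and $|1-\bar a_kz|$ are at least $\frac12|e^{i\omega}-a_k|$. The identity $|1-\bar az|^2-|z-a|^2=(1-|a|^2)(1-|z|^2)$ therefore gives
$$\textstyle\prod_k\max\{|b_k(z)|,|b_k(z)|^{-1}\}\le e^{C|z-e^{i\omega}|\Omega(\omega)}\le C.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 5:** (i) There is a list of at most $Cd^2$ vectors $\epsilon\in\{\pm1\}^d$ over which the average of $|\langle\epsilon,\theta\rangle|$ is at least $|\theta|/\sqrt3$, for every $\theta\in\mathbb R^d$.

(ii) Divide $\mathbb R^{nh}$ into $n$ blocks of size $h$, and let $\|u\|_*$ be the sum of the Euclidean norms of the blocks of $u$. If $s\ge1$ is an integer and $R\ge Cs(h+\log n)$, there is $V\in\mathbb R^{R\times nh}$ such that for all $u$,
$$|Vu|\le2\|u\|_*,\qquad |u|\le2|Vu|+5\|u\|_*/\sqrt s.$$

**Proof:** (i) Take four-wise independent signs [14]. The second moment of $\langle\epsilon,\theta\rangle$ is $|\theta|^2$ and the fourth is at most $3|\theta|^4$. Apply Hölder's inequality.

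(ii) This is a block form of Kashin's inequality [15]. With positive probability, a normalized Gaussian matrix satisfies $|u|/2\le|Vu|\le2|u|$ for all $u$ supported on at most $s$ blocks [16]. The first claim follows. For the second, sort the blocks by decreasing norm and group them $s$ at a time into $u^1,u^2,\dots$. Then $\sum_{l\ge2}|u^l|\le\|u\|_*/\sqrt s$ and $|u^1|\le2|Vu|+4\sum_{l\ge2}|u^l|$. ∎

## III. Main result

**Theorem 1:** Every model (2) has a factorization $\Sigma=\Theta\Theta^\top$ with $d(T+1)$ columns such that, for all $\beta\in[0.6,1)$,

$$\kappa_\beta(\Theta)\le C\Lambda\sqrt{d\,\min\{d,\log(eT)\}}\le Cd\log(d+2). \tag{6}$$

Each row of $\Theta$ has at most $Cd\Lambda\log(eT)$ nonzero entries.

**Proof:** Until the last step, assume that the matrices $A_t$, $B_tB_t^\top$, and $\operatorname{Cov}x_0$ are invertible. Then $X_t=(A_{t-1}\cdots A_0)^{-1}x_t$ has independent increments, and its covariances satisfy $0\prec Q_0\prec\dots\prec Q_T$.

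*Step 1: The components.* For a time interval $J=[s,u]$, set
$$G(J)=Q_u-Q_s,\qquad Y(J)=Q_s^{-1}-Q_u^{-1}.$$
Both are positive definite and additive over adjacent intervals. If $u-s\ge2$, give each unit step $e$ of $J$ the weight
$$\operatorname{tr}\big(G(J)^{-1}G(e)\big)+\operatorname{tr}\big(Y(J)^{-1}Y(e)\big)+\frac1{u-s}.$$
The total weight is $2d+1$. From left to right, cut off the longest run of steps of weight at most $1/16$, or a single step if there is no such run. Two consecutive pieces together weigh more than $1/16$, so $J$ gets between $2$ and $Cd$ children. A child $J'$ with at least two steps satisfies

$$G(J')\preceq G(J)/16,\qquad Y(J')\preceq Y(J)/16, \tag{7}$$

and has at most $1/16$ of the length of $J$. Starting from $[0,T]$, we obtain a tree of depth at most $C\log(eT)$. Add a formal root $J_0$ above $[0,T]$.

Generate $X_0$ and $X_T$ at $J_0$. Then go down the tree, generating the cut points of each node in bisection order: the middle cut point first, and then recursively those on either side. Each new state is its conditional mean given the states already generated, plus a matrix times $d$ new standard Gaussians. These Gaussians form $\psi$, and $\Theta$ is defined by $\xi=\Theta\psi$.

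Each node owns at most $Cd^2$ components. By the Markov property, the conditional mean of $X_t$ changes only when a state is generated in the current gap containing $t$. Thus $X_t$ depends only on $J_0$ and on the nodes $J_1\supset\dots\supset J_L$ that contain $t$ in their interior. It depends on at most $Cd\Lambda$ components of each. This proves the count of nonzero entries.

*Step 2: Distant levels are almost orthogonal.* Fix $t$ and change coordinates so that $Q_t=I$, which preserves (7). For $1\le l\le L$, let $P_l$ be the covariance of $X_t$ given the two end states of $J_l$. Put $P_0=I$ and $P_{L+1}=0$. The part of $X_t$ generated at $J_l$ has covariance $\Delta_l=P_l-P_{l+1}\succeq0$, and $\sum_l\Delta_l=I$.

Set $H_l=G(J_l)^{-1}+Y(J_l)^{-1}$. By (7), $H_l\preceq H_{l+1}/16$ for $1\le l<L$. We claim that

$$P_l\preceq H_l^{-1},\qquad I-P_l\preceq2H_l\qquad(1\le l\le L). \tag{8}$$

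Write $J_l=[s,u]$, so that $Q_s\prec I\prec Q_u$. Gaussian conditioning gives
$$P_l^{-1}=(Q_u-I)^{-1}+I+(Q_s^{-1}-I)^{-1}\succeq G^{-1}+Y^{-1},$$
which is the first inequality. For the second, use $Y^{-1}=Q_s+Q_sG^{-1}Q_s$ to get
$$I-P_l=Q_s+(I-Q_s)G^{-1}(I-Q_s)\preceq Q_s+2G^{-1}+2Q_sG^{-1}Q_s\preceq2H_l.$$

For $l<l'$, (8) yields $\Delta_l\preceq I-P_{l+1}\preceq2\cdot16^{\,l+1-l'}H_{l'}$ and $\Delta_{l'}\preceq H_{l'}^{-1}$. Hence, in operator norm and for all $l,l'$,

$$\gamma_{ll'}:=\|\Delta_l^{1/2}\Delta_{l'}^{1/2}\|\le\min\big\{6\cdot4^{-|l-l'|},\ \|\Delta_{l'}\|^{1/2}\big\}. \tag{9}$$

*Step 3: A few levels dominate the others.* By (9), the sum $\sum_l\gamma_{ll'}2^{|l-l'|}$ is always at most $18$. It is at most $1/2$ if $\|\Delta_{l'}\|\le c_0$, for a small absolute constant $c_0$. Call the remaining levels *heavy*. Since $\sum_l\operatorname{tr}\Delta_l=d$, their number is at most
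$$h:=C\min\{d,\log(eT)\}.$$

Take any $y\in\mathbb R^d$ and let $\sigma_l=|\Delta_l^{1/2}y|$. From $y=\sum_{l'}\Delta_{l'}y$ we get $\sigma_l\le\sum_{l'}\gamma_{ll'}\sigma_{l'}$. Let $\rho_l>0$ be weights with $\rho_l\le2^{|l-l'|}\rho_{l'}$. Multiplying by $\rho_l$ and summing gives
$$\sum_l\sigma_l\rho_l\le18\sum_{l\text{ heavy}}\sigma_l\rho_l+\frac12\sum_l\sigma_l\rho_l,$$
that is,

$$\sum_l\sigma_l\rho_l\le36\sum_{l\text{ heavy}}\sigma_l\rho_l. \tag{10}$$

*Step 4: The radii.* Let $\mathbb P(\xi\le b)\ge\beta$, and apply Lemma 2. For $a\in S$, write $a^J$ for the restriction of $a$ to the components owned by $J$. For $k\ge k_0$, let $N_k$ be the set of nodes $J$ such that $|(\pi_ka)^J|\ge2^{-k}/d$ for some $a\in S$. It has at most $Cd^24^k2^{2^k}$ elements. With distances measured in the tree, define
$$\rho(J)^2=C_1\min_{k\ge k_0,\ J'\in N_k}\Big\{2^k+\big(1+\operatorname{dist}(J,J')\big)\Lambda\Big\}.$$
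Give every component owned by $J$ the radius $\rho(J)$. At most $(Cd)^n$ nodes lie at distance $n$ from a given node. For a large absolute $C_1$, therefore,
$$\sum_je^{-r_j^2/2}\le Cd^4\sum_{k\ge k_0}4^k2^{2^k}e^{-C_12^{k-1}}\sum_{n\ge0}(Cd)^nD^{-C_1(1+n)/2}\le e^{-2^{k_0}}.$$
Thus (4) holds.

Fix $a\in S$. Then $\langle a,\psi\rangle=y^\top X_t$ for some $y$ and $t$, and $|a^{J_l}|=\sigma_l$. Let $\mathcal H$ be the set of heavy nodes for this $t$. If $J\notin N_k$, then $|a^J|\le|(a-\pi_ka)^J|+2^{-k}/d$. Hence
$$\sum_{J\in\mathcal H\setminus N_k}|a^J|\le\sqrt h\,|a-\pi_ka|+C2^{-k}.$$
A node with $a^J\ne0$ belongs to $N_k$ for all large $k$. Using the first $k$ with $J\in N_k$, we find
$$\rho(J)\le C\Big(\sqrt\Lambda+2^{k_0/2}+\sum_{k\ge k_0:\ J\notin N_k}2^{k/2}\Big).$$
The last two displays and (5) give $\sum_{J\in\mathcal H}|a^J|\rho(J)\le C\sqrt{h\Lambda}$.

The radii of adjacent nodes differ by a factor of at most $\sqrt2$, so (10) applies. Each $a^J$ has at most $Cd\Lambda$ nonzero entries. Consequently
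$$\sum_j|a_j|r_j\le C\sqrt{d\Lambda}\sum_l\sigma_l\,\rho(J_l)\le C\Lambda\sqrt{dh}=:\kappa .$$
This is (3) with margins $\kappa b$.

*Step 5: Degenerate models.* Approximate the model by nondegenerate ones. Their factors have a fixed size and are bounded, so a subsequence converges to a factor $\Theta$ of $\Sigma$ with the same sparsity bound.

If $\mathbb P(\xi\le b)\ge\beta$ and $\varepsilon>0$, then $\mathbb P(\xi<b+\varepsilon\mathbf 1)>\beta$. The same holds for all late enough approximating models. Take a limit point in $[0,\infty]^{d(T+1)}$ of their radii, and then a limit point as $\varepsilon\to0$. The product in (3) is continuous and the sums are lower semicontinuous. So (3) holds for $\Theta$ with margins $\kappa b$. ∎

Theorem 1 needs no stability, mixing, or conditioning assumption. For a nondegenerate model, the components come from a block Cholesky factorization of the state covariance, in the order of times given by Step 1. This order depends only on the model, so one factorization serves all constraints, margins, and confidence levels. The sets in Lemma 1 are never computed, because the solver finds the radii.

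## IV. Comparison with Boole's inequality and with other boxes

In this section $\beta$ is fixed, and constants may depend on it. The product constraint in (3) implies $r_j\ge0.8$ and $\sum_j\mathbb P(|\psi_j|>r_j)\le1$. Hence, for large $n$,

$$\text{at most } n/2 \text{ radii are smaller than }\sqrt{\log n}. \tag{11}$$

Our lower bounds for boxes use pairs of opposite constraints with equal margins. They therefore cover the asymmetric intervals of [1] too: centering the intervals does not decrease their probability, and the centered constraint is the average of the pair.

*Example 1 (Boole's inequality):* Let $x_t$ be the scalar random walk with $x_0=0$. By Lévy's maximal inequality, the margins $b_t=\sqrt T\,\Phi^{-1}(1-\alpha/2)$ satisfy the joint constraint. Any risk allocation with margins $\kappa b$ needs $\sum_{t\ge T/2}\mathbb P(x_t>\kappa b_t)\le\alpha$. This forces $\kappa\ge c\sqrt{\log T}$ for large $T$.

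*Example 2 (Eigenvectors):* Constrain $\pm y_t$ for $1\le t\le T$, where $y_t=w_t+w_{t-1}/2$. This needs two states, and a common margin $b=C\sqrt{\log T}$ is feasible. The covariance of $y$ is tridiagonal Toeplitz. Its eigenvalues are simple and at least $1/4$, and its unit eigenvectors have entries at most $\sqrt{2/(T+1)}$ in magnitude. Every column of the eigenvector factor therefore has $\ell_1$ norm at least $c\sqrt T$. Averaging (3) over $t$ and using (11) gives $\kappa b\ge c\sqrt{T\log T}$, so $\kappa\ge c\sqrt T$.

In both examples, Theorem 1 gives $\kappa\le C$. The dependence on $d$, however, cannot be removed.

**Theorem 2:** Let $d$ be large. Each bound below holds for every factorization of $\Sigma$, with any number of columns, even one chosen with knowledge of the margins.

(i) Some time-invariant model with $d$ states, scalar noise, and horizon $d$ has $\kappa_\beta(\Theta)\ge c\sqrt d$.

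(ii) For every integer $K\ge1$ with $K^2\log d\le d/4$, some time-varying model with at most $d$ states, scalar noise, and horizon at most $d^{CK}$ has $\kappa_\beta(\Theta)\ge c\sqrt{dK}$.

**Proof:** In both models $x_0=0$ and $\xi=Mw$, where $w$ stacks the noise and $M$ has full column rank. Every factor of $\Sigma$ then has columns $M\theta_j$, with $\sum_j\theta_j\theta_j^\top=I$. In particular $|\theta_j|\le1$.

(i) Use a shift register, so that $x_d\sim\mathcal N(0,I_d)$. Constrain $\pm\langle\epsilon,x_d\rangle$ for the vectors of Lemma 5(i). The margin $b=C\sqrt{d\log d}$ is feasible by Boole's inequality. Averaging (3) over $\epsilon$ and using (11),
$$\sqrt3\,\kappa b\ge\sum_j|\theta_j|r_j\ge\sum_j|\theta_j|^2r_j\ge\tfrac d2\sqrt{\log d}.$$

(ii) By (i), we may assume that $K$ exceeds a large constant. Put
$$h=\lfloor d/2K\rfloor,\quad R=Kh,\quad L=R^{40},\quad n_k=L^{K+k},\quad e_k=L^{-3k/4}\qquad(1\le k\le K).$$
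Then $\log n_k\le80h$. Lemma 5(ii) gives matrices $V_k\in\mathbb R^{R\times n_kh}$ with $s\ge cK$. Their columns have norm at most $2$.

Divide the noise into vectors $g^1,\dots,g^K$, where $g^k$ has $n_k$ blocks of size $h$. Divide time into $n_K$ periods. The state is $(f,Z)\in\mathbb R^R\times\mathbb R^R$. The $k$th block of $f$ holds the blocks of $g^k$ in turn, each for $n_K/n_k$ periods. Expired blocks are overwritten at the start of a period, one scalar per time step. The vector $Z$ accumulates the new scalars so that its final value is $\sum_ke_kV_kg^k$. The horizon is at most $d^{CK}$.

Constrain $\pm\langle\epsilon,f\rangle$ at the end of each period, for the vectors of Lemma 5(i) in dimension $R$, with margin $b=C\sqrt{R\log n_1}\le CR$. Constrain both signs of each coordinate of the final $Z$, with margin $CRe_1\sqrt{n_1}$. Since $\mathbb E|Z|^2\le8he_1^2n_1$, these margins are feasible by Boole's inequality.

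Suppose that (3) holds with these margins multiplied by $\kappa$. We may assume $\kappa\le R$. Write $\theta_j=(\theta_j^1,\dots,\theta_j^K)$. Averaging the constraints on $f$ over $\epsilon$ and over the periods gives, for any disjoint index sets $U_1,\dots,U_K$,

$$\sum_k\frac1{n_k}\sum_{j\in U_k}r_j\|\theta_j^k\|_*\le\sqrt3\,\kappa b. \tag{12}$$

In particular, $\sum_j\|\theta_j^k\|_*\le R^3n_k$ for each $k$. The constraints on $Z$ give
$$\sum_j\Big|\sum_ke_kV_k\theta_j^k\Big|\le CR^3e_1\sqrt{n_1}.$$

Let $U_k^0=\{j:|\theta_j^k|\ge R^{-3}\}$. Since $\sum_j|\theta_j^k|^2=n_kh$, this set has at most $R^7n_k$ elements. The indices outside it contribute at most $R^{-3}\cdot R^3n_k=n_k$ to that sum. Form $U_k$ from $U_k^0$ by deleting the sets $U_l^0$ with $l<k$ and all indices with $r_j<\sqrt{\log n_1}$. By (11), at most $2n_k$ indices are deleted. The sets $U_k$ are disjoint, and
$$\sum_{j\in U_k}|\theta_j^k|\ge\sum_{j\in U_k}|\theta_j^k|^2\ge n_k(h-3).$$

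Now isolate the $k$th term in the bound from $Z$. For $l<k$, use $|V_lu|\le2\|u\|_*$. For $l>k$, use Cauchy–Schwarz and $\sum_j|V_l\theta_j^l|^2\le4n_lh$. This gives
$$e_k\sum_{j\in U_k}|V_k\theta_j^k|\le CR^3e_1\sqrt{n_1}+2R^3\sum_{l<k}e_ln_l+2R^4\sqrt{n_k}\sum_{l>k}e_l\sqrt{n_l}\le e_kn_k .$$
The last inequality holds because $e_ln_l$ increases, and $e_l\sqrt{n_l}$ decreases, by the factor $R^{10}$ at each step.

Lemma 5(ii) now yields $\sum_{j\in U_k}\|\theta_j^k\|_*\ge\sqrt s\,n_k(h-5)/5$. By (12), $\kappa b\ge cR\sqrt{s\log n_1}$. Hence $\kappa\ge c\sqrt{Rs}\ge c\sqrt{dK}$. ∎

Thus (6) is optimal up to powers of $\log d$ whenever $\log T\le\sqrt d$. (For $T<d$, place the Gaussian vector of part (i) in $x_0$.) The largest admissible $K$ shows that every horizon-independent bound is at least $c\,d^{3/4}/(\log d)^{1/4}$.

## V. Application to time-invariant models

The models treated in [1] are time-invariant, with one or two noise channels. In this class the lower bound $\sqrt d$ can be attained, up to logarithms, for all horizons.

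**Theorem 3:** Let $A_t=A$ and $B_t=B\in\mathbb R^{d\times q}$, with $A$ arbitrary. There is a factorization with at most $d+CqT$ columns such that, for all $\beta\in[0.6,1)$,
$$\kappa_\beta(\Theta)\le C\sqrt{dq}\,\Lambda^{5/2}.$$

The components are wave packets adapted to the eigenvalues of $A$. Put $p=1-1/(2\Lambda)$, so that $n^{1-p/2}\le C\sqrt n$ for $n\le CD^5$.

**Lemma 6:** Let $P$ be a polynomial of degree at most $d$ with $P(0)=1$. There is a linear isometry $U:\mathbb R^T\to\mathbb R^n$, $n\le CT$, with the following property. Suppose that $|f|=1$ and $\sum_{t=0}^{T-1}f_tz^t=z^sF(z)$, where $F,P_1,P_2$ are polynomials with

$$\deg F<\ell\le T,\qquad PF=P_1+z^\ell P_2,\qquad \deg P_1,\deg P_2<d. \tag{13}$$

Then $\sum_j|(Uf)_j|^p\le C\sqrt d\,\Lambda^2$.

**Proof:** *Step 1: The transform.* We use a windowed Fourier frame of the kind introduced in [17]. Let $\lambda_k$ be the roots of $P$, and set
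$$\delta(\omega)=\min\{1,\ 1/T+\min_k|e^{i\omega}-\lambda_k|\}.$$
This function is $1$-Lipschitz. Cover the circle by open arcs $I$, with each point in at most two arcs, such that $c\delta\le|I|\le\delta/100$ on $I$. Choose real windows $g_I$ vanishing outside $I$, with
$$\sum_Ig_I^2=1,\qquad |g_I^{(j)}|\le C^{j+1}(j!)^2|I|^{-j}.$$
To obtain these, place knots at spacing proportional to $\delta$, and use the sine and cosine of a fixed Gevrey step function between consecutive knots. For each $x$, at most $Cd$ arcs have length in $[x,2x]$.

Put $M_I=\lceil T|I|/2\pi\rceil$ and $\tau_I=T/M_I$, so that $c\le\tau_I|I|\le2\pi$. For $\nu\in\mathbb Z$, define
$$v_{I,\nu}=\frac{\sqrt{\tau_I}}{2\pi}\int_Ig_I(\omega)F(e^{i\omega})e^{-i\omega(\nu\tau_I-s)}\,d\omega .$$
By Parseval's identity, $\sum|v_{I,\nu}|^2=1$.

Sum the $v_{I,\nu}$ over each residue class modulo $M_I$. By Poisson summation, the result is the unitary $M_I$-point Fourier transform of the samples of $T^{-1/2}g_I(\omega)\sum_tf_te^{i\omega t}$ on $(2\pi/T)\mathbb Z$. The real and imaginary parts of these sums therefore define an isometry $U$, with $2\sum_IM_I\le CT$ coordinates.

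Since $|\cdot|^p$ is subadditive, it suffices to bound $\sum|v_{I,\nu}|^p$. By Hölder's inequality, it is enough to find $Cd\Lambda^4$ *exceptional* indices outside of which $\sum|v_{I,\nu}|^{1/2}\le C$.

*Step 2: Decay on one arc.* Say that $F$ has *type* $(a,n)$ on $I$, where $n\ge1$, if $F=R_1+e^{i\ell\omega}R_2$ on $I$ and
$$|\partial_\omega^jR_i|\le a|I|^{-1/2}\,j!\,(n/|I|)^j\qquad(j\ge0,\ i=1,2).$$
Integrating by parts $j$ times and optimizing over $j$ then gives
$$|v_{I,\nu}|\le Ca\exp\Big(-c\sqrt{|I|\operatorname{dist}(\nu\tau_I-s,\{0,\ell\})/n}\Big).$$
We use two consequences.

- (a) $\sum_\nu|v_{I,\nu}|^{1/2}\le Cn\sqrt a$.
- (b) If $a,n\le CD^4$, deleting $Cn\Lambda^2$ indices makes this sum at most $D^{-5}$.

Let $\eta=C_0d^2/\ell$, with $C_0$ a large absolute constant. Call a root *slow* if $\big||\lambda_k|-1\big|\le\eta$. Call an arc *far* if $\eta\le1$ and the arc is at distance at least $d\eta$ from every slow root. All other arcs are *near*, and they satisfy $\ell|I|\le Cd^3$.

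*Step 3: Far arcs.* Here $\eta\le1$. Form $\tilde P$ from $P$ by moving each slow root radially to modulus $1+\eta$, keeping the leading coefficient. Then $|P/\tilde P|\le1$ on the circle. So the functions $R_i=P_i/\tilde P$ satisfy $\|R_1+z^\ell R_2\|_2\le1$.

Apply Lemma 4 to them. We have $1-|a_k|\ge\eta/2$ and $\Omega\le4d/\eta$. Cauchy's estimate gives
$$\|R_i'\|_2\le Cd^{3/2}\eta^{-1}\|R_i\|_2\le\ell\|R_i\|_2/4.$$
One integration by parts yields $|\langle R_1,z^\ell R_2\rangle|\le\frac12\|R_1\|_2\|R_2\|_2$. Hence $\|R_i\|_2\le\sqrt2$.

On a far arc, $25|I|\le\min_k|e^{i\omega}-a_k|\le C|I|$. Within distance $|I|$ of the arc, $|\tilde P/P|\le(1+4/d)^d\le e^4$. Put $m_I=|I|\sup_I\Omega$. Since $F=(\tilde P/P)(R_1+z^\ell R_2)$, Lemma 4 and Cauchy's estimates show that $F$ has type $\big(C\sqrt{m_I},\,C(1+m_I)\big)$ on $I$. Also $\Omega$ varies by a bounded factor on $I$, so $\sum_Im_I\le Cd$.

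We claim that for $0<\varepsilon\le1$ and $M=2d/\varepsilon$,

$$\#\{I\text{ far}:m_I>\varepsilon\}\le Cd\log M. \tag{14}$$

Order the $a_j$ so that each is as far as possible from the set of its predecessors. Let $h_j$ be this distance, with $h_1=\infty$. For every $x>0$, the points with $h_j>x$ are $x$-separated and form an $x$-net of all the $a_j$. For dyadic $x$, call $j$ *active* if $1-|a_j|\in[x/M,2Mx]$ or $h_j\in(x,C'Mx]$, where $C'$ is a large constant. Each $j$ is active for at most $C\log M$ values of $x$.

Consider a far arc with $m_I>\varepsilon$ and $|I|\in[x,2x]$. For some $k$ and $\omega\in I$, we have $|I|(1-|a_k|)\ge|e^{i\omega}-a_k|^2/M$. Hence $k$ is active, and $a_k$ is within $2Mx$ of the arc. The arc is also within $Cx$ of some $a_j$ with $h_j>x$, and each such $j$ serves at most $C$ arcs. The inactive ones among these points are $C'Mx$-separated, so at most one of them arises with a given $k$. The number of arcs at scale $x$ is therefore at most $C$ times the number of active indices. Summing over $x$ proves (14).

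By (14) and (a), the far arcs with $m_I\le D^{-8}$ contribute at most $C$ in total. Apply (b) to the other far arcs, of which there are at most $Cd\Lambda$. This creates at most $Cd\Lambda^3$ exceptional indices.

*Step 4: Near arcs.* Since $|\partial_\omega^jF|\le\ell^{j+1/2}$, the polynomial $F$ has type $(\sqrt{\ell|I|},1+\ell|I|)$. By (a), the arcs with $\ell|I|\le D^{-4}$ contribute at most $C$ in total. At most $Cd\Lambda$ near arcs remain. Those with $\ell|I|\le1$ need only $C\Lambda^2$ exceptional indices each, by (b).

Fix a near arc with $\ell|I|>1$. By (b), all but $CD^5$ of its indices are negligible. To reduce this number, we build a filter that passes $I$ and cancels the roots of $P$.

Fix $\omega_I\in I$ and let $x_k=\min\{1,|e^{i\omega_I}-\lambda_k|\}$. Then $x_k\ge99|I|$, because $|I|>1/T$. Let $j=\lceil22\Lambda\rceil$, write $\lambda_k=\varrho e^{i\vartheta}$, and define a Laurent polynomial $\chi_k$ as follows.

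- If $|1-\varrho|\ge x_k/2$, take $\chi_k(z)=(z/\lambda_k)^{\pm\lceil4j/x_k\rceil}$. Choose the sign so that $|\chi_k|\le e^{-j}$ on the circle.
- Otherwise, $\vartheta$ is at angular distance at least $x_k/4$ from $I$. Let $n=\lceil8\pi/x_k\rceil$, and let $\mathcal K(z)=n^{-2}\sum_{0\le i,i'<n}z^{i-i'}$ be the normalized Fejér kernel. Take $\chi_k(z)=\big(\mathcal K(ze^{-i\vartheta})/\mathcal K(\varrho)\big)^j$. Since $\mathcal K(\varrho)\ge1$, we have $0\le\chi_k\le1$ on the circle and $\chi_k\le e^{-j}$ on $I$.

In both cases $\chi_k(\lambda_k)=1$. Thus $N=\prod_k(1-\chi_k)$ is divisible by $P$. It satisfies $|N|\le2$ on the circle and $|N-1|\le D^{-20}$ on $I$. Its exponents are at most
$$W_I=C\Lambda\sum_{k=1}^d1/x_k$$
in magnitude, where $x_k=1$ for $k>\deg P$.

By (13), every exponent of $NF$ is within $2W_I$ of $0$ or of $\ell$. Since $\|NF\|_2\le2$, it has type $(C\sqrt{W_I|I|},1+2W_I|I|)$. Apply (b) to $NF$, and declare the $C(1+W_I|I|)\Lambda^2$ deleted indices exceptional. Each coefficient of $(1-N)F$ on $I$ is at most $D^{-20}$ in magnitude. Hence the nonexceptional indices among the $CD^5$ above contribute at most $CD^{-5}$.

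It remains to count the exceptional indices. The arcs now under consideration have total length $\mu\le Cd^4/\ell$, and $x_k\ge1/\ell$ for each of them. Fix $k$. The arcs with $x_k\ge\mu$ contribute at most $1$ to $\sum_I|I|/x_k$. Each of the at most $C\Lambda$ remaining dyadic ranges of $x_k$ contributes at most $C$. Therefore $\sum_IW_I|I|\le Cd\Lambda^2$, and there are at most $Cd\Lambda^4$ exceptional indices in all. ∎

**Proof of Theorem 3:** Only $BB^\top$ matters, so we may assume $q\le d$. Write $x_0$ in terms of $d$ standard Gaussians, and write each $\xi_i$ as a linear form in these and in the noise. For each noise channel, list the $T$ coefficients in reverse time order and apply the isometry of Lemma 6 with $P(z)=\det(I-zA)$. Inner products are preserved, so the resulting rows form a factor $\Theta$ of $\Sigma$.

Consider a combination of two rows with times $t'\le t$, before the isometry is applied. It splits into at most $2q+1$ orthogonal pieces: the $d$ initial coordinates and, for each channel, the time ranges $[0,t')$ and $[t',t)$. Up to a shift, a time piece has the generating function
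$$\sum_{n<\ell}z^n\,y^\top A^nB_\bullet=y^\top(I-zA)^{-1}(I-z^\ell A^\ell)B_\bullet,$$
for some vector $y$ and some column $B_\bullet$ of $B$. This satisfies (13) by Cramer's rule.

Lemma 6 and Hölder's inequality over the pieces now verify the hypothesis of Lemma 3, with $K=C\sqrt{dq}\,\Lambda^2$. Since $(1-p)^{-1}=2\Lambda$, the theorem follows. ∎

## VI. Discussions

Theorems 2(i) and 3 determine the worst-case conservatism, up to logarithms of $d$, for time-invariant models with boundedly many noise channels. Theorem 2(ii) shows that time invariance is essential there, even with scalar noise.

Two gaps remain. For time-varying models with $\log T$ much larger than $\sqrt d$, we have only placed the optimal exponent of $d$ between $3/4$ and $1$. We also do not know whether the factor $\sqrt q$ in Theorem 3 is necessary.

The results apply to open-loop inputs and to any fixed linear feedback, but not to the optimization of feedback gains, which changes $\Sigma$. The constants have not been optimized, and no numerical comparison is claimed. For short horizons and many states, Boole's inequality can still be the less conservative choice.

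## VII. Conclusions

The conservatism of the box approximation depends strongly on the choice of independent components. With covariance eigenvectors it can grow polynomially in the horizon. With components adapted to the dynamics, the same convex program has a number of slack variables linear in the horizon, and it matches the exact joint chance constraint up to a factor that depends only on the state dimension.
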